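# Near-Minimal Norm in Most ReLU Activation Cones Requires Width $n^{(d+2)/3}$, and This Width Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Most activation cones of a two-layer ReLU network contain a global minimum of the $\ell_2$-regularized loss once the width $m$ exceeds roughly $\min(n^d,2^n)$, for $n$ samples in dimension $d$. We determine how much this width can be reduced if a nearly optimal point is enough, for Gaussian inputs in any fixed dimension $d\ge4$. Up to logarithmic factors, width $n^{(d+2)/3}$ suffices for most cones to contain a $(1+o(1))$-optimal network, simultaneously for all labels and all regularization parameters. This exponent cannot be improved, even if the labels come from a single ReLU neuron and any constant approximation factor is allowed. Below the threshold, in most cones, the squared norm of every interpolator exceeds the minimum by a factor $\sqrt n\,(n/m)^{3/(2d-2)}$. This factor is attained for $d\ge5$, down to nearly linear width. For teacher labels and regularization $\lambda$, the threshold is $\min(n^{(d+2)/3},\lambda^{-(d-1)/3})$. These results hold both when cones are counted and when they are weighted by Gaussian initialization.

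## 1 Introduction

The training inputs cut the parameter space of a two-layer ReLU network into finitely many activation cones, and training within one cone reduces to a convex problem. The quality of a typical cone is therefore a natural measure of how favorable the landscape is. Boursier et al. (2026) proved that, with weight decay, most cones contain a global minimum when $m\gtrsim\min(n^d,2^n)$. They also showed that exponential width is necessary for orthogonal inputs.

Their lower bound concerns exact minimality and requires $d\ge n$, so it says nothing about the regime $n\gg d$. Their conclusion raises the possibility that much narrower networks already reach a norm only slightly above the minimum. They also leave open how the picture changes when cones are weighted by their measure.

We resolve the landscape version of these questions for Gaussian inputs, the input model of their main landscape experiment. Giving up exact minimality divides the exponent of the required width by about three, and no further saving is possible.

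**Contributions.** Section 4 proves a lower bound for every fixed non-linear teacher network. At widths below $n^{(d+2)/3}$, most cones contain no interpolator whose norm is within a constant factor of the minimum. Section 5 proves a matching upper bound that is uniform over all labels. Together, the two bounds give the trade-off between width and norm up to logarithmic factors. Section 6 shows that exact minimality is much more expensive. For every set of inputs, some labels require a width proportional to the number of activation patterns, which is of order $n^{d-1}$ for Gaussian inputs.

For example, in dimension $10$ and for worst-case labels, the exponents of $n$ are $1$ for interpolation, $4$ for near-minimal norm, and $9$ for minimal norm.

## 2 Related work

**Typical activation cones.** Karhadkar et al. (2024) studied the unregularized landscape by counting cones. Boursier et al. (2026) treated weight decay by combining the convex reformulation of Pilanci and Ergen (2020) with a coupon collector argument. That paper is the closest to ours, and we use its setting.

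**Approximate optimality at small width.** Kim and Pilanci (2024) obtain an $O(\sqrt{\log n})$ approximation from randomly sampled activation patterns, for Gaussian data with $d$ proportional to $n$. For orthogonal inputs, Town et al. (2026) show that gradient flow reaches a constant-factor approximation of the minimal norm under mild overparametrization. Theorem 1 shows that such guarantees for the initial cone fail in fixed dimension, until the width is a power of $n$ that grows with $d$.

**Random features.** Celentano et al. (2021) show by duality that polynomially many random features approximate minimum $\ell_p$-norm interpolation for $p>1$. Their exponent diverges as $p\to1$, and they prove a hardness result at $p=1$. Weight decay on both layers corresponds to $p=1$, and our proofs identify the sharp exponent for this case in fixed dimension. Yehudai and Shamir (2019) showed that random features approximate a single neuron poorly in high dimension. Our networks only have to fit $n$ points, and the main difficulty is to quantify how much this helps.

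**Tools.** The lower bound uses a sparse grid (Smolyak, 1963), and an iterated Monte Carlo approximation with control variates in the style of Wasilkowski and Woźniakowski (2007) and Krieg (2019). The upper bound uses the spectrum of the ReLU on the sphere (Bach, 2017) and the optimistic rates of Srebro et al. (2010). The observation that moving a neuron only has a non-linear effect in a thin slab is classical in the approximation of zonoids (Bourgain and Lindenstrauss, 1988; Matoušek, 1996).

## 3 Setting

For $\theta=(w_i,a_i)_{i\in[m]}\in\mathbb R^{m\times(d+1)}$ and $\sigma(z)=\max(z,0)$, let
$$f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i^\top x),\qquad E(\theta)=\frac1n\sum_{k=1}^n(f_\theta(x_k)-y_k)^2,\qquad L_\lambda(\theta)=E(\theta)+\lambda\|\theta\|^2 .$$
An *activation cone* is a non-empty set of parameters obtained by fixing all the indicators $\mathbb 1(w_i^\top x_k\ge0)$ and $\mathbb 1(a_i\ge0)$. For a cone $\mathcal C$ with closure $\bar{\mathcal C}$, and for $\lambda>0$, define
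$$R_\lambda(\mathcal C)=\frac{\min_{\bar{\mathcal C}}L_\lambda}{\min L_\lambda},\qquad R_0(\mathcal C)=\frac{\min\{\|\theta\|^2:\theta\in\bar{\mathcal C},\ E(\theta)=0\}}{\min\{\|\theta\|^2:E(\theta)=0\}},$$
with $\min\emptyset=\infty$. The closure contains a global minimum exactly when the ratio equals $1$.

Except in Section 6, we make the following assumption.

**Assumption 1.** The dimension $d\ge4$ is fixed, $n\to\infty$, and $m\le n^{d-1}$. The inputs are i.i.d. standard Gaussian. Given the inputs, the cone $\mathcal C$ is drawn in one of two ways:

- **(U)** uniformly among all activation cones;
- **(G)** as the cone containing a standard Gaussian vector $\theta$.

We say that the labels are *teacher labels* if $y_k=f_{\theta_\star}(x_k)$ for a fixed network $\theta_\star$ of width at most $m$ such that $f_{\theta_\star}$ is not a linear function. A single ReLU neuron qualifies.

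### 3.1 Notations

Write $s=d-1$ and $\ell=\ln n$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with angular distance and uniform probability measure $\tau$, and let $\bar x=x/\|x\|$. Positive constants $c,C$ may change from line to line and depend only on $d$, unless they visibly involve the teacher.

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le\ell^CB$ for all large $n$. How large $n$ must be may depend on the teacher. An event holds *with high probability* if its probability, over the inputs and the cone, tends to $1$. It holds *with overwhelming probability* if that probability is $1-n^{-\omega(1)}$.

The results involve the quantities
$$m_\star=n^{(d+2)/3},\qquad \Gamma=\Big(\frac{m_\star}{m}\Big)^{\frac3{2s}}=\sqrt n\,\Big(\frac nm\Big)^{\frac3{2s}},\qquad \Gamma_\lambda=\frac1{\lambda m^{3/s}},$$
with $\Gamma_0=\infty$. We also set $h_\star=m_\star^{-1/s}=n^{-1/3-1/s}$.

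## 4 Overparametrization and near-minimal norm

**Theorem 1.** *Under Assumption 1 and for teacher labels, with high probability,*
$$R_\lambda(\mathcal C)\gtrsim\min(\Gamma,\Gamma_\lambda)\qquad\text{for all }\lambda\ge0 .$$
*Moreover, there is $C$ such that if $m\le m_\star/\ell^C$, then with high probability every $\theta\in\bar{\mathcal C}$ satisfies*
$$E(\theta)\gtrsim m^{-3/s}\qquad\text{or}\qquad\|\theta\|^2\gtrsim\Gamma .\tag{1}$$

The teacher itself interpolates with bounded norm. Yet at nearly linear width, every interpolator in a typical cone has squared norm at least about $\sqrt n$. Each additional power of $n$ in the width removes only $3/(2d-2)$ from this exponent.

The obstruction does not come from the way cones are sampled. If the teacher is rotated uniformly at random, Theorem 1 holds for *any* rule that selects a cone without looking at the labels (see the end of Appendix B).

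**Sketch of proof.** Most cones have no neuron within angle $h\approx m^{-1/s}$ of a given teacher neuron or its opposite. We construct weights $\nu_k$ on the inputs that correlate with this teacher neuron, but have correlation only $\tilde O((h_\star/h)^{3/2})$ with every neuron at angle at least $h$ from both directions.

With infinitely many inputs, an oscillating function concentrated in a slab of width $h$ around the kink would achieve this. The difficulty is to discretize it using the given inputs. We use the inputs outside the slab to predict the values of every neuron inside it, so that only the prediction errors have to be sampled. An isotropic predictor is too inaccurate for neurons nearly parallel to the teacher neuron. We therefore combine boxes of many aspect ratios, all satisfying $\text{height}^2\times\text{width}\approx n^{-3/s}$. ∎

## 5 Is the lower bound tight? Case of arbitrary labels

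**Theorem 2.** *Under Assumption 1, there is $C$ such that the following hold with high probability.*

*(i) Suppose that $d\ge5$ and $m\ge n\ell^C$, or that $d=4$ and $m\ge n^2\ell^C$. For every network $\theta$ of any width, there is $\theta'\in\bar{\mathcal C}$ with the same outputs on all $n$ inputs and*
$$\|\theta'\|^2\le(1+\eta)\|\theta\|^2,\qquad\text{where }\eta\lesssim\Gamma^{2/3}+\Gamma .$$
*In particular, $R_\lambda(\mathcal C)\le1+\eta$ simultaneously for all non-zero label vectors and all $\lambda\ge0$.*

*(ii) For teacher labels and $m\ge\ell^C$, we have $R_\lambda(\mathcal C)\le1+\tilde O(\Gamma_\lambda^{1/2}+\Gamma_\lambda)$ for all $\lambda\in(0,1]$.*

Part (i) preserves the outputs exactly, so it applies to any loss function. Combining the two theorems gives the threshold and the rate below it.

**Corollary 3.** *Consider teacher labels and $\lambda=\lambda(n)\in[0,1]$, under Assumption 1. Let*
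$$M=\min\big(n^{(d+2)/3},\ \lambda^{-(d-1)/3}\big).$$
*There is $C$ such that, in probability, $R_\lambda(\mathcal C)\to\infty$ if $m\le M/\ell^C$, and $R_\lambda(\mathcal C)\to1$ if $m\ge M\ell^C$. Throughout the range of widths in Theorem 2(i), with high probability,*
$$1+\min(\Gamma,\Gamma_\lambda)\ \lesssim\ R_\lambda(\mathcal C)\ \lesssim\ 1+\min(\Gamma,\Gamma_\lambda).$$

**Sketch of proof of Theorem 2.** Any neuron is a non-negative combination of available neurons at distance $h\approx m^{-1/s}$. Making this replacement creates errors of size $h$ on the roughly $nh$ inputs near its kink. Leaving these errors uncorrected costs $h^3$ in mean square error, which gives (ii).

Alternatively, we can correct each error by a bump of radius $n^{-1/s}$. In the random feature Hilbert norm, a bump of unit height costs $n^{3/(2s)}$, and these costs add in quadrature. The total is $h\sqrt{nh}\,n^{3/(2s)}\approx\Gamma$. The proof carries out this computation in the dual, where it can be made uniform over neurons. Unusually close inputs need a separate estimate. ∎

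## 6 Exact minimality on arbitrary inputs

Let $q$ be the number of patterns $(\mathbb 1(w^\top x_k\ge0))_{k\in[n]}$ as $w$ ranges over $\mathbb R^d$. The proof of Boursier et al. (2026, Theorem 1) shows that width $2q\ln((n+1)/\varepsilon)$ puts a global minimum in the closure of all but an $\varepsilon$ fraction of cones. This is optimal up to the logarithm for *every* set of inputs.

**Proposition 4.** *For any non-zero inputs in any dimension, there is a unit vector $w_\star$ with the following property. For the labels $y_k=\sigma(w_\star^\top x_k)$, at most a fraction $m/(2q)$ of the cones satisfy $R_0(\mathcal C)=1$. For each $\lambda>0$, the same holds for $R_\lambda$ after adding a suitable constant to all labels.*

For Gaussian inputs, $q$ has order $n^{d-1}$. Thus, for $m_\star\ell^C\le m\ll n^{d-1}$ and these labels, most cones contain a nearly optimal network but no optimal one.

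## 7 Conclusion

For Gaussian inputs in fixed dimension $d\ge4$, the width at which typical cones become nearly optimal is $n^{(d+2)/3}$, up to logarithmic factors. This is polynomially smaller than the width needed for exact optimality, but its exponent still grows linearly with $d$.

Our results concern the landscape, and gradient flow can leave its initial cone. Theorem 1 says that, below the threshold, it must do so in order to approach the minimal norm. We have not treated $d\in\{2,3\}$, nor matched the lower bound for $d=4$ at subquadratic widths, nor optimized the logarithmic factors.

# Appendix

## A Preliminaries

### A.1 Geometry of the inputs

A *cell* is the closure of the set of $w\in\mathbb R^d$ with a given activation pattern. Its diameter and measure refer to its intersection with $\mathbb S$. Almost surely, there are $2\sum_{i<d}\binom{n-1}i=\Theta(n^s)$ full-dimensional cells (Cover, 1965). The only other possible cell is $\{0\}$. Indeed, a non-zero $w$ is orthogonal to at most $d-1$ inputs, which are linearly independent, so a perturbation makes these inner products positive.

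Let $r_k$ be the minimum of $n^{-1/s}$ and the angles between $x_k$ and $\pm x_l$ for $l\ne k$. A *scale* is a number $r=2^{-j}n^{-1/s}\ge n^{-2/s}/\ell$ with $j\ge0$ an integer. There are $O(\ell)$ scales. Set $I_r=\{k:r/2<r_k\le r\}$.

**Lemma 5.** *With high probability:*

*(a) $\#\{k:|w^\top\bar x_k|\le h\}\le C(nh+\ell^2)$ for all $w\in\mathbb S$ and $h>0$;*

*(b) every cell has diameter at most $\ell^2/n$;*

*(c) $\|x_k\|\le\ell$ and $r_k\ge n^{-2/s}/\ell$ for all $k$, so the sets $I_r$ partition $[n]$;*

*(d) $\#\{k\in I_r:|w^\top\bar x_k|\le h\}\lesssim1+n^2hr^s$ for all scales $r$, all $w\in\mathbb S$ and all $h\in[1/n,1]$.*

*Proof.* (a) A slab $\{|w^\top x|\le h\}$ has measure at most $Ch$. Apply Chernoff's bound and a union bound over dyadic $h\ge1/n$ and a $1/n$-net of directions. Smaller $h$ follow by monotonicity. This gives (a) with overwhelming probability.

(b) Let $u,v$ be points of an $n^{-2}$-net at angle at least $\ell^2/(2n)$. The set $\{x\in\mathbb S:u^\top x>n^{-2},\ v^\top x<-n^{-2}\}$ has measure at least $c\ell^2/n$. With overwhelming probability, each such set contains some $\bar x_k$. Then any two unit vectors at angle at least $\ell^2/n$ are strictly separated by some $x_k^\perp$, and so do not lie in a common cell.

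(c) Use Gaussian tails and a union bound over pairs, which has total probability $O(\ell^{-s})$.

(d) For $r=n^{-1/s}$, this follows from (a). For smaller $r$, each $k\in I_r$ has a *neighbor*, meaning another input within angle $r$ of $\pm x_k$.

Fix $w,h,r$ and reveal the inputs in order. Stop if more than $Cn(h+r)$ of them have fallen in the slab of half-width $h+r$. By (a), and since $nr\ge\ell^2$, stopping has probability $n^{-\omega(1)}$. Before stopping, the conditional probability that the next input lies in the slab of half-width $h$ and has an earlier neighbor is at most
$$Cn(h+r)\cdot r^{s-1}\min(h,r)\le Cnhr^s .$$
By binomial domination, this happens at most $C(n^2hr^s+\ell^2)$ times, with overwhelming probability. Reverse the order to count inputs with a later neighbor. Finally, take a union bound over scales, dyadic $h$, and a $1/n$-net of directions. ∎

### A.2 The random cone

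Given the inputs, under either (U) or (G), the $m$ neurons receive i.i.d. cells and independent uniform output signs $\varepsilon_i\in\{\pm1\}$. Let $u_i$ be a uniformly random unit vector in the $i$-th cell, with $u_i=0$ if that cell is $\{0\}$. Then
$$(\sqrt{c_i}\,u_i,\ \varepsilon_i\sqrt{c_i})_{i\in[m]}\in\bar{\mathcal C}\qquad\text{for all }c_1,\dots,c_m\ge0.\tag{2}$$

**Lemma 6.** *Condition on inputs satisfying Lemma 5.*

*(a) For $v\in\mathbb S$ and $h\in[n^{-2/3},1]$, the $i$-th cell contains a unit vector within angle $h$ of $\pm v$ with probability at most $Ch^s$.*

*(b) The law $\pi$ of $u_i$ satisfies $\pi\ge\ell^{-C}\tau$.*

*Proof.* (a) Under (G), Lemma 5(b) forces the Gaussian direction to lie within angle $2h$ of $\pm v$. Under (U), a cell meeting the cap around $v$ has the same pattern as $v$ on all inputs with $|v^\top\bar x_k|>h$. There are at most $Cnh$ other inputs, and they admit at most $C(nh)^s$ patterns. The total number of cells is $\Theta(n^s)$. The cap around $-v$ is treated in the same way.

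(b) Under (G), $\pi=\tau$. Under (U), each cell has probability at least $cn^{-s}$ and measure at most $C(\ell^2/n)^s$. ∎

## B Proof of Theorem 1

The proof rests on the following dual certificate. Note that $h_\star\ge n^{-2/3}$ because $s\ge3$.

**Proposition 7.** *Fix $h\in[h_\star,1]$ and let $\delta=(h_\star/h)^{3/2}$. With overwhelming probability, there is $\nu\in\mathbb R^n$ such that $G(w)=\sum_k\nu_k\sigma(w^\top x_k)$ satisfies:*

*(a) $G(\pm e_1)=1+\tilde O(\delta)$;*

*(b) $G(w)=\tilde O(\delta)$ for all $w\in\mathbb S$ at angle at least $h$ from both $e_1$ and $-e_1$;*

*(c) $n\|\nu\|^2\lesssim h^{-3}$.*

We will use Bernstein's inequality in Hilbert spaces (Pinelis, 1994) in the following form. If $Y_1,\dots,Y_N$ are i.i.d. with $\|Y_i\|\le M$ and $\mathbb E\|Y_i\|^2\le v$, then with probability at least $1-2e^{-\ell^2}$,
$$\Big\|\frac1N\sum_iY_i-\mathbb EY_1\Big\|\le C\Big(\ell\sqrt{\frac vN}+\frac{\ell^2M}N\Big).\tag{3}$$

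### B.1 Reduction to a cube

Let $Q=[-\frac12,\frac12)^s$. Write its points as $\xi=(t,z)$ with $t\in\mathbb R$ and $z\in\mathbb R^{s-1}$. For $w=(w_1,w',w_d)\in\mathbb S$, put
$$\sigma_w(t,z)=\sigma(w_1t+w'^\top z+w_d).$$

The Gaussian law dominates a constant multiple of the law of $\zeta\cdot(\xi,1)$, where $\xi$ and $\zeta$ are independent and uniform on $Q$ and $[1,2]$. Write the Gaussian law as a mixture with this component. With overwhelming probability, at least $cn$ inputs come from the component. Conditionally on their indices, they have the form $x_k=\zeta_k(\xi_k,1)$ with i.i.d. uniform $\xi_k\in Q$.

Let $K=\lceil\log_2n\rceil$. From these points, form disjoint batches $B_0,\dots,B_K$ of size $N=\lfloor cn/(K+1)\rfloor$. Write $\|g\|_{B_l}^2=N^{-1}\sum_{\xi\in B_l}g(\xi)^2$.

Let $J$ be the largest integer such that, with $\rho=4^{-J}$,
$$D:=\rho^{-s}\le N/\ell^3 .$$
Then $n^{-1/s}\le\rho\lesssim n^{-1/s}$.

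### B.2 A continuous certificate

**Lemma 8.** *There is a function $\psi$ on $Q$ with $|\psi(t,z)|\le\Psi(t)$, where $\|\Psi\|_\infty\lesssim h^{-2}$ and $\int\Psi^2\lesssim h^{-3}$, such that the following holds. Up to a uniform error $n^{-\omega(1)}$, the integral $\int_Q\psi\sigma_w$ equals $1$ for $w=\pm e_1$, and equals $0$ for $w$ at angle at least $h$ from $\pm e_1$.*

*Proof.* Let $\kappa=h/\ell$ and $\varphi(t)=\cos(\ell t/\kappa)\,e^{-t^2/(2\kappa^2)}$. Let $\chi$ be the density of $\mathcal N(0,\ell^{-2}I_{s-1})$, and set $\psi(t,z)=\varphi''(t)\chi(z)$. The bounds on $\Psi=|\varphi''|\,\|\chi\|_\infty$ follow by differentiation. Extending the integral from $Q$ to $\mathbb R^s$ changes it by at most $n^Ce^{-c\ell^2}$.

Integrate by parts twice in $t$. The extended integral is $0$ if $w_1=0$. Otherwise it equals $|w_1|\,\mathbb E\varphi(Z)$, where
$$Z\sim\mathcal N(\mu,v^2),\qquad\mu=-\frac{w_d}{w_1},\qquad v=\frac{\|w'\|}{\ell|w_1|}.$$
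For $w=\pm e_1$ this is $\varphi(0)=1$.

In general, $\gamma^2:=\mu^2+\ell^2v^2=(1-w_1^2)/w_1^2$ is the squared tangent of the angle from $w$ to $\pm e_1$. Completing the square gives
$$|\mathbb E\varphi(Z)|\le\big|\mathbb E\,e^{\mathrm i\ell Z/\kappa-Z^2/(2\kappa^2)}\big|\le\exp\Big(-\frac{\gamma^2}{2(\kappa^2+v^2)}\Big).$$
If the angle is at least $h$, then $\kappa\le\gamma/\ell$ and $v\le\gamma/\ell$. The last expression is then at most $e^{-\ell^2/4}$. ∎

### B.3 An anisotropic approximation space

For $0\le j\le J$, let
$$H_j=2^{-j}\rho,\qquad\Delta_j=4^j\rho .$$
Thus $H_j^2\Delta_j=\rho^3$ for every $j$, while $H_J=\rho^{3/2}$ and $\Delta_J=1$.

Let $V_j$ be the $L^2$ projection, in the variable $t$, onto functions that are affine on each dyadic interval of length $H_j$. Set $V_{-1}=0$. Let $W_j$ be the $L^2$ projection, in the variable $z$, onto functions that are affine on each dyadic cube of side $\Delta_j$. Define
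$$T=\sum_{j=0}^J(V_j-V_{j-1})W_j .$$
The operators $V_j-V_{j-1}$ are mutually orthogonal projections and commute with every $W_{j'}$. Hence $T$ is an orthogonal projection of $L^2(Q)$. All these operators are defined pointwise by their integral kernels.

A *$j$-box* is the product of a dyadic interval of length $2H_j$ and a dyadic cube of side $\Delta_j$. For bounded $u$ on $Q$, set
$$\|u\|_*=\sup_t\|u(t,\cdot)\|_{L^2},\qquad[u]=\|u\|_*+\rho^{1/2}\|u\|_\infty .$$

**Lemma 9.** *For every $w\in\mathbb S$, we have $[(I-T)\sigma_w]\lesssim\rho^{3/2}$.*

*Proof.* Decompose
$$(I-T)\sigma_w=(I-V_J)\sigma_w+\sum_{j=0}^JU_j,\qquad U_j=(V_j-V_{j-1})(I-W_j)\sigma_w .$$
Since $\sigma_w$ is $1$-Lipschitz, the first term is bounded pointwise by $CH_J=C\rho^{3/2}$.

The operator defining $U_j$ acts separately on each $j$-box and has supremum norm at most $C$. It annihilates functions that are affine in $z$. For $j\ge1$, it also annihilates functions that do not depend on $t$. With $\beta=\|w'\|$, it follows that
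$$|U_j|\le C\min(H_j,\beta\Delta_j).$$
For $j=0$, this uses $\beta\Delta_0\le H_0$. In particular, $U_j=0$ if $\beta=0$.

Moreover, $U_j$ vanishes on boxes where $\sigma_w$ is affine. For fixed $t$, it is therefore supported where $|w_1t+w'^\top z+w_d|\le C(H_j+\beta\Delta_j)$. This set of $z$ has measure at most $C(H_j/\beta+\Delta_j)$. Consequently,
$$\|U_j\|_*^2\le C\min(H_j,\beta\Delta_j)^2\,(H_j/\beta+\Delta_j)\le CH_j^2\Delta_j=C\rho^3 .$$
Also $\|U_j\|_\infty\le C\rho$. Summing over the $O(\ell)$ values of $j$ completes the proof. ∎

Let $T(\xi,\xi')$ be the kernel of $T$. Its $j$-th term vanishes unless $\xi$ and $\xi'$ lie in the same $j$-box. That term is bounded by $C/(H_j\Delta_j^{s-1})=CD\,2^{-j(2s-3)}$. Hence
$$|T(\xi,\xi')|\le CD,\qquad\int_QT(\xi,\xi')^2\,d\xi'=T(\xi,\xi)\le CD.\tag{4}$$
For $\xi'=(t',z')$, the same bounds give $\|T((t,\cdot),\xi')\|_{L^2}\le\Omega(t-t')$, where
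$$\Omega(t)=C\sum_{j=0}^JH_j^{-1}\Delta_j^{-(s-1)/2}\,\mathbb 1(|t|\le2H_j).$$
Since $s\ge3$, summing geometric series yields
$$\|\Omega\|_\infty\le C\rho^{-(s+1)/2}\le CD\rho^{1/2},\qquad\|\Omega\|_{L^2}\le C\sum_j(H_j\Delta_j^{s-1})^{-1/2}\le C\sqrt D.\tag{5}$$

### B.4 Recovering neurons from samples

For each batch, define $T_lu=N^{-1}\sum_{\xi'\in B_l}u(\xi')\,T(\cdot,\xi')$. This function lies in the range of $T$, and its mean is $Tu$.

**Lemma 10.** *For any fixed bounded $u$, with overwhelming probability, $[(T-T_l)u]\le\frac12[u]$. The probability bound is uniform in $u$.*

*Proof.* At a fixed point $\xi$, apply (3) and (4) with $v\le CD\|u\|_\infty^2$ and $M\le CD\|u\|_\infty$. Since $N\ge D\ell^3$, this gives
$$|(T-T_l)u(\xi)|\le C\ell^{-1/2}\|u\|_\infty .$$

At a fixed $t$, apply (3) to the $L^2$-valued variable $u(\xi')\,T((t,\cdot),\xi')$. By (5), we may take $M\le CD\rho^{1/2}\|u\|_\infty$ and
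$$v=\int\Omega(t-t')^2\,\|u(t',\cdot)\|_{L^2}^2\,dt'\le CD\|u\|_*^2 .$$
Thus $\|(T-T_l)u(t,\cdot)\|_{L^2}\le C\ell^{-1/2}[u]$.

Functions in the range of $T$ are affine in each coordinate separately on each box of the grid with steps $H_J$ in $t$ and $\rho$ in $z$. An affine function on an interval, scalar or vector valued, is bounded in norm by twice its maximum at the two quartile points. Both suprema in $[\cdot]$ are therefore controlled, up to a constant, by polynomially many points or values of $t$. A union bound gives $[(T-T_l)u]\le C\ell^{-1/2}[u]$. ∎

Define linear operators by
$$P_0g=0,\qquad P_lg=P_{l-1}g+T_l(g-P_{l-1}g)\quad(1\le l\le K).$$
The function $P_lg$ lies in the range of $T$, and it depends on $g$ only through its values on $B_1,\dots,B_l$. The errors $g_l=g-P_lg$ satisfy
$$g_l=(I-T)g+(T-T_l)g_{l-1}.$$

Take $g=\sigma_w$ for a fixed $w$. The function $g_{l-1}$ is independent of $B_l$, so Lemma 10 applies at every step. Together with Lemma 9, it gives, with overwhelming probability,
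$$[\sigma_w-P_K\sigma_w]\le2[(I-T)\sigma_w]+2^{-K}[\sigma_w]\lesssim\rho^{3/2}.\tag{6}$$

### B.5 Proof of Proposition 7

Define the linear functional
$$\Phi(g)=\int_Q\psi\,P_Kg+\frac1N\sum_{\xi\in B_0}\psi(\xi)\,(g-P_Kg)(\xi).$$
It has the form $\Phi(g)=\sum_kc_kg(\xi_k)$, where the sum is over the points in the batches. Set $\nu_k=c_k/\zeta_k$ for those points and $\nu_k=0$ for all other inputs. By homogeneity, $G(w)=\Phi(\sigma_w)$.

**Stability.** Let $(e_j)$ be an orthonormal basis of the range of $T$. By (4), the random vector $(e_j(\xi))_j$ has identity second moment matrix, dimension at most $CD$, and squared norm at most $CD$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) shows that its empirical second moment matrix on a batch has spectrum in $[\frac12,\frac32]$, except with probability $CDe^{-cN/D}$. So, with overwhelming probability,
$$\tfrac12\|p\|_{L^2}^2\le\|p\|_{B_l}^2\le\tfrac32\|p\|_{L^2}^2\qquad\text{for all }l\text{ and all }p\text{ in the range of }T .$$

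For such $p$, the inner product $\langle T_lg,p\rangle$ is the empirical inner product of $g$ and $p$ on $B_l$. Hence $I-T_l$ has norm at most $\frac12$ on the range of $T$, and $\|T_lg\|_{L^2}\le\sqrt{3/2}\,\|g\|_{B_l}$ for every $g$. From $P_lg=(I-T_l)P_{l-1}g+T_lg$, we obtain
$$\|P_Kg\|_{L^2}\le3\max_l\|g\|_{B_l}.$$

Next, (3) applied to $\psi^2$ gives $\|\psi\|_{B_0}^2\lesssim h^{-3}$ with overwhelming probability, since $h\ge1/n$. By Cauchy–Schwarz,
$$|\Phi(g)|\lesssim h^{-3/2}\max_l\|g\|_{B_l}\qquad\text{for every }g.\tag{7}$$
Thus $\sum_kc_k^2\lesssim h^{-3}/N$. Since $\zeta_k\ge1$, this proves (c).

**Accuracy.** Fix $w$ and let $u=\sigma_w-P_K\sigma_w$, which is independent of $B_0$. Then
$$\Phi(\sigma_w)-\int_Q\psi\sigma_w=\frac1N\sum_{\xi\in B_0}\psi(\xi)u(\xi)-\int_Q\psi u .$$
By (6) and Lemma 8,
$$\int_Q\psi^2u^2\le\|u\|_*^2\int\Psi^2\lesssim h^{-3}\rho^3,\qquad\|\psi u\|_\infty\lesssim h^{-2}\rho .$$
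Inequality (3) now gives, with overwhelming probability,
$$\Big|\Phi(\sigma_w)-\int_Q\psi\sigma_w\Big|\lesssim\frac{\rho^{3/2}}{h^{3/2}\sqrt n}+\frac{\rho}{h^2n}\lesssim\Big(\frac{h_\star}h\Big)^{3/2}+n^{\frac1s-\frac13}\Big(\frac{h_\star}h\Big)^2\lesssim\delta .$$
The last step uses $s\ge3$ and $h\ge h_\star$.

Take a union bound over an $n^{-2}$-net of $\mathbb S$. By (7), the left side is Lipschitz in $w$ with constant $\tilde O(h^{-3/2})=\tilde O(n)$. Since $\delta\ge1/n$, the estimate extends to all $w\in\mathbb S$. Lemma 8 now gives (a) and (b). ∎

### B.6 Conclusion of the proof

Write $f_{\theta_\star}(x)=\sum_jb_j\sigma(v_j^\top x)$ with unit vectors $v_j$. Recall that $\sigma(z)=(z+|z|)/2$. Since the teacher is not linear, there is a direction $v$ with
$$b:=\sum_{j:\,v_j=\pm v}b_j\ne0 .$$
By rotation invariance, assume $v=e_1$.

Suppose that $m\le m_\star/\ell^{C_0}$ for a large constant $C_0$, and take $h=m^{-1/s}/\ell$. Then $h\ge h_\star$ and $\delta=\ell^{3/2}/\Gamma$. For large $n$, all teacher neurons other than $\pm e_1$ are at angle at least $h$ from $\pm e_1$. By Lemma 6(a), except with probability $Cmh^s+o(1)=o(1)$, the same is true of every non-zero hidden weight of every $\theta\in\bar{\mathcal C}$.

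For such $\theta$, Proposition 7 and the inequality $\sum_i|a_i|\|w_i\|\le\|\theta\|^2/2$ give
$$\sum_k\nu_k\big(y_k-f_\theta(x_k)\big)=b+\tilde O\big(\delta(1+\|\theta\|^2)\big).$$
The left side is $\tilde O\big(h^{-3/2}\sqrt{E(\theta)}\big)$ by Proposition 7(c). For $C_0$ large enough, the term $\tilde O(\delta)$ is at most $|b|/2$. Therefore
$$1\lesssim\delta\|\theta\|^2+h^{-3/2}\sqrt{E(\theta)},$$
which proves (1).

The teacher is an interpolator of constant norm, and $\min L_\lambda\le\lambda\|\theta_\star\|^2$. So (1) implies $R_\lambda\gtrsim\min(\Gamma,\Gamma_\lambda)$. If instead $m>m_\star/\ell^{C_0}$, then $\Gamma\lesssim1\le R_\lambda$, and the bound is immediate. ∎

Finally, suppose the cone is selected without using the labels and the teacher is rotated uniformly at random. By Lemma 5(b), each selected cell meets the caps around $\pm v$ with probability at most $C(h+\ell^2/n)^s$. This replaces Lemma 6(a), and the rest of the proof is unchanged.

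## C Proof of Theorem 2

Condition on inputs satisfying Lemma 5. For $\nu\in\mathbb R^n$, define
$$F(w)=F_\nu(w)=\sum_k\nu_k\sigma(w^\top\bar x_k),\qquad\alpha(\nu)=\max\Big(0,\ \max_{i\in[m]}\varepsilon_iF(u_i)\Big).$$
Norms of functions in this appendix are taken on $(\mathbb S,\tau)$. We will prove that
$$\|F_\nu\|_\infty\le(1+\eta)\,\alpha(\nu)\qquad\text{for all }\nu\in\mathbb R^n,\tag{8}$$
and deduce part (i) by duality.

### C.1 Bounding the coefficients

**Lemma 11.** *For every $\nu$, every scale $r$, every $k$ and every $\alpha\ge0$,*
$$\sum_{l\in I_r}\nu_l^2\le Cr^{-3}\|F\|_2^2,\qquad|\nu_k|\le\frac{C\alpha}{r_k}+\frac C{r_k^{3/2}}\,\|(|F|-\alpha)_+\|_2 .$$

*Proof.* Consider the operator $\mathcal Kp(x)=\int p(w)\sigma(w^\top x)\,d\tau(w)$. It multiplies spherical harmonics of even degree $j$ by a non-zero number of magnitude $\Theta((1+j)^{-(s+3)/2})$ (Bach, 2017, Appendix D). Hence it is injective on even measures, and it is an isomorphism from the even functions in $L^2$ onto the even functions in the Sobolev space $H^{(s+3)/2}$.

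Fix an even, positively $1$-homogeneous function $b$ that is smooth on $\mathbb R^d\setminus\{0\}$, has $b(e_d)=1$, and vanishes when $\|(x_1,\dots,x_s)\|>|x_d|/4$. Write $b=\mathcal Kp$ with $p$ even and square integrable.

Let $A_k$ be an orthogonal map sending $\bar x_k$ to $e_d$, followed by multiplication of the first $s$ coordinates by $1/r_k$. Put $b_k=b\circ A_k$. On $\mathbb S$, the function $b_k$ is supported within angle $r_k/4$ of $\pm\bar x_k$. These supports are disjoint, $b_k(\bar x_l)=\mathbb 1(k=l)$, and the derivatives of $b_k$ of order $i$ are $O(r_k^{-i})$. Write $b_k=\mathcal Kp_k$ with $p_k$ even. Then
$$\nu_k=\int p_kF\,d\tau .\tag{9}$$

For $g=\sum_{k\in I_r}c_kb_k$, disjointness gives $\|g\|_{H^i}\le Cr^{s/2-i}\|c\|$ for $i=0$ and $i=s+3$. Therefore
$$\Big\|\sum_{k\in I_r}c_kp_k\Big\|_2^2\le C\|g\|_{H^{(s+3)/2}}^2\le C\|g\|_{H^0}\|g\|_{H^{s+3}}\le Cr^{-3}\|c\|^2 .$$
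Taking $c_k=\nu_k$ and using (9) proves the first inequality. Taking a single index gives $\|p_k\|_2\le Cr_k^{-3/2}$.

We also have $b_k(x)=\int p(w)\,\sigma\big((A_k^\top w)^\top x\big)\,d\tau(w)$. After normalizing the vectors $A_k^\top w$, this represents $b_k$ by an even measure of total variation at most $\|p\|_1/r_k$. By injectivity, $\|p_k\|_1\le C/r_k$. The second inequality follows from (9) and $|F|\le\alpha+(|F|-\alpha)_+$. ∎

For $h\in[1/n,1]$, define
$$S_h=h\,\sup_{w\in\mathbb S}\sum_{k:\,|w^\top\bar x_k|\le h}|\nu_k| .$$

**Lemma 12.** *For every $\nu$ and every $\alpha\ge0$,*
$$S_h\lesssim(h/h_\star)^{3/2}\|F\|_2+hn^{2/s}\alpha+hn^{3/s}\|(|F|-\alpha)_+\|_2 .$$

*Proof.* Split the sum according to the $O(\ell)$ scales. If $n^2hr^s\ge1$, use Lemma 5(d), Cauchy–Schwarz and the first inequality of Lemma 11. The contribution of $I_r$ is
$$\lesssim h\,(n^2hr^s)^{1/2}r^{-3/2}\|F\|_2=h^{3/2}n\,r^{(s-3)/2}\|F\|_2\le(h/h_\star)^{3/2}\|F\|_2 ,$$
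since $s\ge3$ and $r\le n^{-1/s}$.

Each remaining scale contributes $\tilde O(1)$ indices. Bound these individually by the second inequality of Lemma 11, using $r_k\gtrsim n^{-2/s}$. ∎

### C.2 Local averaging

Let $w\in\mathbb S$ and $h\in[1/n,1]$. Suppose $\mu$ is a non-negative measure on the cap of radius $h$ around $w$ such that $\int u\,d\mu(u)=w$. Taking the inner product with $w$ shows that $\mu$ has mass at most $1/\cos h\le1+h^2$. For every unit vector $x$,
$$\Big|\int\sigma(u^\top x)\,d\mu(u)-\sigma(w^\top x)\Big|\le4h\,\mathbb 1(|w^\top x|\le h).\tag{10}$$
Indeed, if $|w^\top x|>h$, then $u^\top x$ has constant sign on the cap and the two terms are equal. Otherwise both lie in $[0,4h]$. Summing over the inputs gives
$$\Big|F(w)-\int F\,d\mu\Big|\le4S_h.\tag{11}$$

First take $h=n^{-1/s}$, and let $\mu$ be the appropriate multiple of $\tau$ restricted to the cap. Then $|\int F\,d\mu|\le C\sqrt n\,\|F\|_2$. By (11) and Lemma 12 with $\alpha=0$, there is a number $\Lambda$ such that
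$$\|F_\nu\|_\infty^2\le\Lambda\|F_\nu\|_2^2\quad\text{for all }\nu,\qquad\Lambda\lesssim n+n^{4/s}.\tag{12}$$

From now on, take $h=\ell^{C_1}m^{-1/s}$ for a large constant $C_1$. The assumptions on $m$ ensure that $h\in[1/n,1]$.

**Lemma 13.** *With high probability, for every $w\in\mathbb S$ and each sign $\varepsilon$, the vector $w$ is a non-negative combination of unit vectors $u_i$ that have $\varepsilon_i=\varepsilon$ and lie within angle $h$ of $w$.*

*Proof.* By Lemma 6(b), every cap of radius $h/8$ has $\pi$-measure at least $\ell^2/m$. A union bound over an $h/8$-net shows that, with high probability, every cap of radius $h/4$ contains a point $u_i$ of each sign.

If the claim failed, Farkas' lemma would give a unit vector $z$ with $z^\top w<0\le z^\top u_i$ for all the eligible $u_i$. Move from $w$ towards $-z$ by angle $h/2$, stopping at $-z$ if it is reached. The cap of radius $h/4$ around the resulting point lies within angle $h$ of $w$ and inside $\{u:z^\top u<0\}$. It contains an eligible $u_i$, a contradiction. ∎

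Apply (11) to the combinations in Lemma 13, for both signs. This gives
$$\|F_\nu\|_\infty\le(1+h^2)\,\alpha(\nu)+4S_h.\tag{13}$$

### C.3 Proof of part (i)

We use the following case of Srebro et al. (2010, Theorem 1). Let $\phi$ be a loss with values in $[0,B]$ and $2$-Lipschitz derivative. Let $\mathcal H$ be a class with worst-case Rademacher complexity $\mathfrak R_m$. With probability at least $1-1/n$ over $m$ i.i.d. samples, every member of $\mathcal H$ with zero empirical loss has expected loss at most $C(\mathfrak R_m^2\ln^3m+B\ell/m)$.

Take
$$\mathcal H=\big\{(u,\varepsilon)\mapsto\varepsilon F_\nu(u)-\alpha\ :\ \|F_\nu\|_2\le1,\ 0\le\alpha\le\sqrt\Lambda\big\}.$$
For an orthonormal basis $(G_j)$ of the space $\{F_\nu\}$, (12) gives $\sum_jG_j(u)^2\le\Lambda$ for all $u\in\mathbb S\cup\{0\}$. Hence $\mathfrak R_m\le2\sqrt{\Lambda/m}$. Let $\phi(z)=z_+^2$ for $z\le\sqrt\Lambda$, continued with $2$-Lipschitz derivative and values in $[0,2\Lambda]$.

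The choice $\alpha=\alpha(\nu)$ has zero empirical loss on the sample $(u_i,\varepsilon_i)_{i\in[m]}$. Its expected loss is $\frac12\int(|F|-\alpha)_+^2\,d\pi$. By Lemma 6(b) and homogeneity in $\nu$, with high probability,
$$\|(|F_\nu|-\alpha(\nu))_+\|_2\lesssim\sqrt{\Lambda/m}\,\|F_\nu\|_2\qquad\text{for all }\nu.\tag{14}$$

The assumption on $m$ makes the right side at most $\frac12\|F_\nu\|_2$. The triangle inequality then gives $\|F_\nu\|_2\le2\alpha(\nu)$. Substituting this and (14) into Lemma 12 and (13) proves (8), with
$$\eta\lesssim h^2+(h/h_\star)^{3/2}+hn^{2/s}+hn^{3/s}\sqrt{\Lambda/m}.$$

The second term is $\tilde O(\Gamma)$. Since $m_\star\ge n^2$, the first and third terms are $\tilde O((m_\star/m)^{1/s})=\tilde O(\Gamma^{2/3})$. For the last term there are two cases.

- If $s\ge4$, then $\Lambda\lesssim n\le m$. The term is $\lesssim n^{2/s}(n/m)^{1/s+1/2}\le\sqrt n\,(n/m)^{3/(2s)}=\Gamma$.
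- If $s=3$, then $\Lambda\lesssim n^{4/3}$ and $m\ge n^2=m_\star$. The term is $\lesssim(n^2/m)^{5/6}\le(n^2/m)^{1/3}=\Gamma^{2/3}$.

It remains to dualize. Write $\mathbf g(w)=(\sigma(w^\top\bar x_k))_{k\in[n]}$. The two sides of (8) are the support functions of the two sides of the inclusion
$$\operatorname{conv}\{\pm\mathbf g(w):w\in\mathbb S\}\ \subseteq\ (1+\eta)\operatorname{conv}\big(\{0\}\cup\{\varepsilon_i\mathbf g(u_i):i\in[m]\}\big),$$
so this inclusion holds.

The output vector of any network $\theta$ on the normalized inputs lies in $\|\theta\|^2/2$ times the left side. It therefore equals $\sum_ic_i\varepsilon_i\mathbf g(u_i)$ for some $c_i\ge0$ with $\sum_ic_i\le(1+\eta)\|\theta\|^2/2$. The network in (2) has these outputs and has squared norm at most $2\sum_ic_i$. By homogeneity, it also agrees with $\theta$ on the original inputs. ∎

### C.4 Proof of part (ii)

With high probability the teacher labels are not all zero. Let $\theta$ be a global minimizer of $L_\lambda$, with value $L^\star>0$, and put $B=\sum_i|a_i|\|w_i\|$. Comparison with the teacher gives
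$$B\le\frac{L^\star}{2\lambda}\le\frac{\|\theta_\star\|^2}2,\qquad\text{so}\qquad B^2\lesssim\frac{L^\star}\lambda .$$

Replace each neuron of $\theta$ by its combination from Lemma 13 with the same output sign, and collect terms as in (2). This gives $\theta'\in\bar{\mathcal C}$ with $\|\theta'\|^2\le(1+h^2)\|\theta\|^2$. By (10) and Lemma 5(a),(c), the outputs change by $\tilde O(Bh^{3/2})$ in root mean square. The triangle inequality yields
$$\sqrt{L_\lambda(\theta')}\le\sqrt{(1+h^2)L^\star}+\tilde O(Bh^{3/2})\le\sqrt{L^\star}\,\Big(1+h^2+\tilde O\big(\sqrt{h^3/\lambda}\big)\Big).$$
For $\lambda\le1$ we have $h^2\le\sqrt{h^3/\lambda}\lesssim\Gamma_\lambda^{1/2}$. Squaring proves (ii). ∎

## D Proof of Proposition 4

Let $F(w)=\sum_k\sigma(w^\top x_k)$ and $M=\max_{\mathbb S}F>0$. Every non-zero subset sum $z$ of the inputs satisfies $\|z\|\le F(\bar z)\le M$.

Let $w\in\mathbb S$ be a maximizer of $F$. Set $S(w)=\{k:w^\top x_k>0\}$ and $z=\sum_{k\in S(w)}x_k$. Then $M=w^\top z\le\|z\|\le M$, so $w=z/M$. In particular, $S(w)$ determines $w$. No input $x_l$ is orthogonal to $w$, since otherwise $\|z+x_l\|>M$.

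Choose a maximizer $w_\star$ for which $S(w_\star)$ is minimal under inclusion, and let $y_k=\sigma(w_\star^\top x_k)$. Every network satisfies
$$\sum_kf_\theta(x_k)=\sum_ia_iF(w_i)\le\frac M2\|\theta\|^2.\tag{15}$$
For an interpolator the left side equals $M$, and the single neuron $(w_\star,1)$ attains equality. So the minimal norm interpolators are exactly the interpolators with equality in (15).

Each non-zero neuron of such a network has $a_i>0$, and $\bar w_i$ maximizes $F$. Since the labels vanish outside $S(w_\star)$, we get $S(\bar w_i)\subseteq S(w_\star)$. By minimality, $\bar w_i=w_\star$.

This neuron has a positive output weight and no zero preactivation. A cone containing the network in its closure must therefore assign to some neuron one specific choice among the $2q$ pairs of a pattern and a sign. By a union bound, the fraction of such cones is at most $m/(2q)$.

For $\lambda>0$, use the labels $y_k+n\lambda/M$. Up to an additive constant, the regularized loss becomes
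$$\frac1n\sum_k(f_\theta(x_k)-y_k)^2+\lambda\Big(\|\theta\|^2-\frac2M\sum_kf_\theta(x_k)\Big).$$
By (15), both terms are non-negative. They vanish together exactly at the minimal norm interpolators of $y$, so the same count applies. ∎
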